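# Codimension lowers the order of function-space regularized Rényi divergences

Claude

*Autonomous unpublished manuscript*

**Abstract.** The infimal-convolution Rényi divergences of Birrell, Pantazis, Dupuis, Katsoulakis and Rey-Bellet can be finite for mutually singular distributions. They blow up when the test-function space is dilated by a factor $L\to\infty$, and we ask what they measure in this regime. The answer is a Rényi divergence, but of a different order. Suppose $P$ lives on a submanifold of codimension $c$ and $Q$ has a density. After subtracting $\frac{c}{c+1}\log(eL)$, the Lipschitz-regularized divergence of order $\alpha$ converges to a multiple of a Rényi divergence of order $(c+1)/(c+1/\alpha)$. In particular, regularized worst-case regret has order $1+1/c$. We compute the corresponding limit for Sobolev test functions, including the MMD case. For arbitrary distributions on any compact metric space, the relation between order and codimension becomes a fixed-point equation that determines the growth exponent. On doubling spaces we also give a closed formula for the Lipschitz-regularized divergence, with an additive error bounded uniformly in $P$, $Q$ and $L$.

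## 1 Introduction

The Rényi divergence $D_\alpha(P\|Q)=\frac1{\alpha-1}\log\int dP^\alpha dQ^{1-\alpha}$ uses its order to control how severely regions with $dP/dQ\gg1$ are penalized. Order $1$ gives the Kullback–Leibler divergence and order $\infty$ gives worst-case regret [1]. All orders are infinite on mutually singular pairs. To compare such pairs, Birrell et al. [2] introduced the infimal-convolution (IC) divergences, which in their rescaled form read

$$D_\alpha^{\Gamma,IC}(P\|Q)=\inf_\eta\{D_\alpha(P\|\eta)+W^\Gamma(Q,\eta)\},\qquad W^\Gamma(Q,\eta)=\sup_{g\in\Gamma}\{E_Q[g]-E_\eta[g]\}.$$

They proved that $D_\alpha^{L\Gamma,IC}\to D_\alpha$ as $L\to\infty$. This limit is what justifies reading $\alpha$ as a Rényi order. However, for the pairs that motivate the construction, such as empirical measures and distributions with low-dimensional support, it says only that the divergence tends to infinity. How fast does it do so, and does $\alpha$ keep its meaning?

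We find that it does not. The paper contains three main results.

- **A closed formula.** On a doubling space, the Lipschitz-regularized divergence is given, up to an additive constant, by a power mean of a critical radius computed from masses of balls (Theorem 2.4). This holds for all $P$, $Q$, $L$ and all $\alpha\in(0,\infty]$.

- **The renormalized limit.** If $P$ lives on a submanifold of codimension $c$ and $Q$ has a continuous positive density $q$, then
$$D_\alpha^{L\,\mathrm{Lip}^1,IC}(P\|Q)=\frac{c}{c+1}\log(eL)+\frac1{c+1}D_a(P\|v_c\,q\,\mathrm{vol})+o(1),\qquad a=\frac{c+1}{c+1/\alpha}.\tag{1}$$
Here $\mathrm{vol}$ is the volume measure of the submanifold and $v_c$ is the volume of the unit ball in $\mathbb R^c$. Theorem 3.1 extends this to Sobolev test functions.

- **The growth exponent of an arbitrary pair.** For $\alpha\ne1$, the relations in (1) between exponent, codimension and order hold on every compact metric space (Theorem 4.2). The codimension now depends on $a$. It is the growth exponent of the Donsker–Varadhan (DV) regularization, which [2] considers as an alternative to infimal convolution.

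**Related work.** The limit $L\to\infty$ was studied for regularized relative entropy in [3], for $f$-divergences in [4], and for kernel regularizations in [5]. Finiteness at fixed $L$ is studied in [6]. For the IC-Rényi divergences, the only blow-up rate we know of is the computation for two Dirac masses in [2, Section 5].

The closest analogues of our results concern quantization of a single measure. They are Zador's theorem, the Graf–Luschgy formula for self-similar measures [7], and the theorem of Kesseböhmer, Niemann and Zhu [8] that obtains the upper quantization dimension from the $L^q$-spectrum. Partition sums involving two measures appear in relative multifractal analysis [9]. Ratios of ball masses and transfer exponents are used to quantify covariate shift in [10, 11, 12].

Our critical radius is modeled on the auxiliary function of Shen [13]; a similar radius appears in [14]. The passage between level sets and norms in Section 6 is the truncation method from the theory of Sobolev inequalities [15, 16].

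## 2 A closed formula for the Lipschitz-regularized divergences

Throughout, $X$ is a compact metric space and $P,Q$ are Borel probability measures on $X$. Open and closed balls are written $B(x,r)$ and $\bar B(x,r)$. For $\alpha\in(0,\infty]$ and $h\ge0$ we set

$$\beta=1-1/\alpha,\qquad \|h\|_\beta=E_P[h^\beta]^{1/\beta},\qquad \|h\|_0=\exp E_P[\log h].$$

These power means are always taken with respect to $P$. They are increasing in $h$ for either sign of $\beta$. We start from the following dual representation.

**Theorem 2.1** ([2, Theorems 3.4, 4.2 and 4.5]). *If $\Gamma\subset C(X)$ is convex and contains the constants, then for $\alpha\in(0,\infty]$,*
$$D_\alpha^{\Gamma,IC}(P\|Q)=1+\sup_{g\in\Gamma,\ g<0}\{E_Q[g]+\log\|{-g}\|_\beta\}.$$

For a nonzero finite measure $\nu$, put $D_\alpha(P\|\nu)=D_\alpha(P\|\nu/\nu(X))-\log\nu(X)$. Taking $\Gamma=C(X)$ and optimizing over the scale of $g$ gives

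$$e^{D_\alpha(P\|\nu)}=\sup_{u\in C(X),\ u>0}\frac{\|u\|_\beta}{\int u\,d\nu}.\tag{2}$$

All spaces $\Gamma$ used below are also symmetric and have bounded oscillation. We abbreviate $D^L_\alpha=D_\alpha^{L\Gamma,IC}(P\|Q)$ and define

$$\omega(\epsilon)=\sup\{\|h\|_\beta:\ h\in\Gamma,\ h\ge0,\ E_Q[h]\le\epsilon\}.$$

Mixing $h$ with the constant $\epsilon$ shows that the supremum is unchanged if we require $h>0$.

**Lemma 2.2.**

1. $\log(L\omega(1/L))\le D^L_\alpha\le1+\log(L\omega(1/L))$.
2. *If $\theta\in(0,1)$ and $\epsilon^{-\theta}\omega(\epsilon)\to A\in(0,\infty]$ as $\epsilon\to0$, then*
$$\lim_{L\to\infty}\big(D^L_\alpha-(1-\theta)\log L\big)=\log A+1-\theta+\theta\log\theta.$$

*Proof.* Substituting $g=-Lh$ in Theorem 2.1 gives
$$D^L_\alpha=1+\log L+\sup_{\epsilon>0}\{\log\omega(\epsilon)-L\epsilon\}.$$
The function $\omega$ is non-decreasing, and $\omega(\epsilon)/\epsilon$ is non-increasing because $\Gamma$ is convex and contains $0$. Hence $\omega(\epsilon)\le\max\{1,L\epsilon\}\,\omega(1/L)$, which gives the upper bound in part 1. The choice $\epsilon=1/L$ gives the lower bound.

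In part 2, the choice $\epsilon=\theta/L$ gives the lower bound. For the upper bound, let $A'>A$ and choose $\epsilon_0$ with $\omega(\epsilon)\le A'\epsilon^\theta$ on $(0,\epsilon_0]$. On this range, use the fact that $\theta\log\epsilon-L\epsilon$ is maximal at $\theta/L$. For $\epsilon>\epsilon_0$ we have $\omega(\epsilon)\le C\epsilon$, so the supremum over that range tends to $-\infty$ linearly in $L$. ∎

For the rest of this section, $\Gamma=\mathrm{Lip}^1(X)$. We call $X$ **$d$-doubling**, where $d\ge1$, if every closed ball can be covered by at most $2^d$ closed balls of half its radius.

**Definition 2.3.** For $\lambda>0$, a pair $(x,r)\in X\times(0,\infty)$ is **$\lambda$-heavy** if
$$P(B(x,r))>\lambda\,r^{1/\alpha}\,Q(\bar B(x,5r)).$$
The **critical radius** $\rho_\lambda(x)$ is the supremum of the $r$ for which $(x,r)$ is $\lambda$-heavy, with $\sup\emptyset=0$. It is lower semicontinuous in $x$. We set
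$$N_\lambda=\|\rho_\lambda\|_\beta,\qquad \mathcal E_\alpha(L)=\sup_{\lambda>0}\min\{LN_\lambda,\ \lambda N_\lambda^{1/\alpha}\},$$
where $N_\lambda^{1/\alpha}=1$ if $\alpha=\infty$.

For example, $\mathcal E_\infty(L)=\sup_\lambda\min\{\lambda,\,L\,E_P[\rho_\lambda]\}$.

**Theorem 2.4.** *Let $X$ be $d$-doubling. For all $P,Q$, all $L>0$ and all $\alpha\in(0,\infty]$,*
$$-2-1/\alpha\ \le\ D^L_\alpha-\log\mathcal E_\alpha(L)\ \le\ 6d+1/\alpha.$$
*The left inequality holds without the doubling assumption.*

*Proof.* **Left inequality.** Fix $\lambda$ with $N_\lambda>0$. If $\alpha=\infty$ and $\lambda<1$, then the minimum in Definition 2.3 is below $1$, while $D^L_\alpha\ge0$. In all other cases the radii of heavy pairs are bounded. Define
$$h(y)=\sup\{(2r-\operatorname{dist}(x,y))_+:\ (x,r)\text{ is }\lambda\text{-heavy}\}.$$
This function is $1$-Lipschitz and satisfies $h\ge2\rho_\lambda$.

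For each $y$ with $h(y)>0$, choose a heavy pair $(x_y,r_y)$ with $2r_y-\operatorname{dist}(x_y,y)>\frac23h(y)$. Then
$$\operatorname{dist}(x_y,y)<2r_y,\qquad h(y)<3r_y,\qquad h(x_y)\le h(y)+\operatorname{dist}(x_y,y)\le3r_y.$$
It follows that $r_y\le h\le4r_y$ on $B(x_y,r_y)$.

Vitali's covering lemma gives a countable disjoint subfamily $B_i=B(x_i,r_i)$ such that each $B(x_y,r_y)$ meets some $B_i$ with $r_y\le\frac43r_i$. For this $i$ we have $\operatorname{dist}(y,x_i)\le3r_y+r_i\le5r_i$ and $h(y)\le4r_i$. Therefore
$$E_Q[h]\le\sum_i4r_i\,Q(\bar B(x_i,5r_i))\le\frac4\lambda\sum_ir_i^\beta P(B_i)\le\frac{4^{1+1/\alpha}}\lambda\|h\|_\beta^\beta.$$
The last step uses $r_i^\beta=r_i\,r_i^{-1/\alpha}\le4^{1/\alpha}h^\beta$ on $B_i$. Testing $\omega(1/L)$ with $h/\max\{1,LE_Q[h]\}$, and using $\|h\|_\beta\ge2N_\lambda$, we get
$$L\omega(1/L)\ge\min\Big\{L\|h\|_\beta,\ \frac{\|h\|_\beta}{E_Q[h]}\Big\}\ge2^{-2-1/\alpha}\min\{LN_\lambda,\lambda N_\lambda^{1/\alpha}\}.$$
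Lemma 2.2 now gives the left inequality.

**Right inequality.** Let $h>0$ be $1$-Lipschitz, let $t\in(0,1]$, and put $r(x)=th(x)/10$. We claim that
$$\int h(x)\,\frac{Q(\bar B(x,5r(x)))}{P(B(x,r(x)))}\,P(dx)\le2^{5d+1}E_Q[h].\tag{3}$$

Fix $y$ and let $A_y=\{x:\operatorname{dist}(x,y)\le5r(x)\}$. On $A_y$ we have $\frac23h(y)\le h(x)\le2h(y)$, so $A_y\subset\bar B(y,10r(y))$. Applying the doubling property five times partitions $A_y$ into at most $2^{5d}$ Borel sets of diameter at most $\frac58r(y)$. Each such set is contained in $B(x,r(x))$ for each of its points $x$. Hence
$$\int_{A_y}\frac{P(dx)}{P(B(x,r(x)))}\le2^{5d},$$
and (3) follows from Fubini's theorem.

Now assume $E_Q[h]\le1/L$, and set
$$\lambda=10^{1/\alpha}\,2^{-5d-2}\,L\,\|h\|_\beta^\beta,\qquad d\tilde P=\frac{h^\beta\,dP}{\|h\|_\beta^\beta},\qquad Y=\frac{10\rho_\lambda}{h}.$$
If $Y(x)<t$, then $(x,r(x))$ is not heavy. At such a point of $\operatorname{supp}P$, the value $h(x)^\beta$ is at most $\lambda(t/10)^{1/\alpha}$ times the integrand in (3). Thus
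$$\tilde P(Y<t)\le\tfrac12t^{1/\alpha}\qquad(0<t\le1).$$

So under $\tilde P$, the variable $Y$ stochastically dominates an equal mixture of $1$ and $U^\alpha$, where $U$ is uniform on $(0,1)$ and $U^\infty=0$. The power mean of order $\beta$ of this mixture is $(1-\beta/2)^{1/\beta}$, or $e^{-1/2}$ if $\beta=0$. It is at least $1/2$ for every $\beta\le1$. We conclude that
$$N_\lambda\ge\|h\|_\beta/20.\tag{4}$$
Consequently both $LN_\lambda$ and $\lambda N_\lambda^{1/\alpha}$ are at least $2^{-5d-2-1/\alpha}L\|h\|_\beta$. Take the supremum over $h$, apply Lemma 2.2, and use $1+(5d+2)\log2\le6d$. ∎

## 3 The renormalized limit on a submanifold

In this section $X$ is the flat torus $\mathbb T^d$. For an integer $s\ge1$ and $p\in(1,\infty]$ with $sp>d$, let
$$\Gamma_{s,p}=\{g\in W^{s,p}(\mathbb T^d):\ \|\nabla^sg\|_{L^p}\le1\},$$
where tensors carry the Euclidean norm. This family is equicontinuous by the Sobolev embedding. The space $\Gamma_{1,\infty}$ is $\mathrm{Lip}^1$, and $W^{\Gamma_{s,2}}$ is the maximum mean discrepancy (MMD) of a Sobolev kernel.

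For $1\le c\le d$, define
$$\kappa=\frac{c}{s+c-c/p},\qquad\theta=1-\kappa,\qquad\sigma=\theta+\frac\kappa p=\frac{s}{s+c-c/p}.$$
Let $K$ be the best constant in
$$U(0)\le K\,\|U\|_{L^1}^\theta\,\|\nabla^sU\|_{L^p}^\kappa,\qquad0\le U\in C_c^\infty(\mathbb R^c).\tag{5}$$
It is finite by the Gagliardo–Nirenberg inequality [17], since $c\theta=\kappa(s-c/p)>0$.

**Theorem 3.1.** *Let $M\subset\mathbb T^d$ be a smooth compact submanifold without boundary, of codimension $c\ge1$. Let $P$ be any probability measure on $M$, and let $Q$ have a continuous positive density $q$ in a neighborhood of $M$. For $\alpha\in(0,\infty]$, define $a\in(0,\infty)$ and a measure $\nu$ on $M$ by*
$$1-\frac1a=\sigma\Big(1-\frac1\alpha\Big),\qquad d\nu=q^{1-c/(sp)}\,d\mathrm{vol}.$$
*Then, with the value $+\infty$ allowed,*
$$\lim_{L\to\infty}\Big(D_\alpha^{L\Gamma_{s,p},IC}(P\|Q)-\kappa\log L\Big)=\sigma D_a(P\|\nu)+\kappa+\theta\log\theta+\log K.$$

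*Proof.* By Lemma 2.2 it suffices to show that $\epsilon^{-\theta}\omega(\epsilon)\to Ke^{\sigma D_a(P\|\nu)}$. Put $b=1-1/a=\sigma\beta$, and note that $d\nu=q^{\theta/\sigma}d\mathrm{vol}$.

Write points near $M$ as $x+y$, with $x\in M$ and $y$ normal to $M$ at $x$. In these coordinates, Lebesgue measure is $dy\,d\mathrm{vol}(x)$ and $Q$ is $q(x)\,dy\,d\mathrm{vol}(x)$, up to factors that tend to $1$ uniformly as $y\to0$.

**Upper bound.** We may assume $D_a(P\|\nu)<\infty$. Fix $\delta>0$ and choose a small tube $|y|\le r_0$ on which both factors are at least $1/(1+\delta)$. Let $h\in\Gamma_{s,p}$ be smooth and non-negative. Define $h_x(y)=h(x+y)$ on the normal ball of radius $r_0$, and set
$$A(x)=\|h_x\|_{L^1},\qquad G(x)=\|\nabla^sh_x\|_{L^p}.$$
The normal fibers are flat, so $|\nabla^sh_x(y)|\le|\nabla^sh(x+y)|$. Hence
$$\int_MqA\,d\mathrm{vol}\le(1+\delta)E_Q[h],\qquad\|G\|_{L^p(M)}\le1+\delta.$$

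Let $0\le\chi\le1$ be a smooth cutoff supported inside the normal ball, with $\chi(0)=1$. The Leibniz rule gives
$$\|\nabla^s(\chi h_x)\|_{L^p}\le G(x)+C\|h_x\|_{W^{s-1,p}}.$$
On a ball, $W^{s,p}$ embeds compactly in $W^{s-1,p}$. By Ehrling's lemma, the right side is therefore at most
$$\tilde G(x)=(1+\delta)G(x)+C_\delta A(x).$$
Applying (5) to $\chi h_x$ gives $h(x)\le KA(x)^\theta\tilde G(x)^\kappa$.

Since $\Gamma_{s,p}$ is equicontinuous and $q>0$, the supremum of $h$ over the tube tends to zero as $E_Q[h]\to0$, uniformly in $h$. So there is $\epsilon_0>0$ such that $\|\tilde G\|_{L^p(M)}\le(1+\delta)^3$ whenever $E_Q[h]<\epsilon_0$. Because $\theta/\sigma+\kappa/(p\sigma)=1$, Hölder's inequality yields
$$\Big(\int_Mh^{1/\sigma}d\nu\Big)^\sigma\le K\Big(\int_MqA\,d\mathrm{vol}\Big)^\theta\|\tilde G\|_{L^p(M)}^\kappa\le K(1+\delta)^3E_Q[h]^\theta.$$
By mollification, the outer inequality holds for all non-negative $h\in\Gamma_{s,p}$ with $E_Q[h]<\epsilon_0$. Now apply (2) on $M$, at order $a$, to $h^{1/\sigma}$:
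$$\|h\|_\beta=\|h^{1/\sigma}\|_b^\sigma\le e^{\sigma D_a(P\|\nu)}K(1+\delta)^3E_Q[h]^\theta.$$
Letting $\delta\to0$ proves the upper bound.

**Lower bound.** Choose $U$ nearly optimal in (5). Averaging over the orthogonal group preserves $U(0)$ and $\|U\|_{L^1}$ and does not increase $\|\nabla^sU\|_{L^p}$, so we may take $U$ radial. After a dilation and a scalar multiplication, both norms equal $1$ and $U(0)$ is close to $K$.

Choose smooth positive functions $\tilde q\ge q$ and $u$ on $M$, with $u$ normalized so that $\phi=u\tilde q^{\,\theta/\sigma}$ is a probability density on $M$. Define
$$t=\epsilon^\theta u^\sigma,\qquad w=\Big(\frac{\epsilon\phi}{\tilde q\,t}\Big)^{1/c},\qquad h(x+y)=t(x)\,U\big(y/w(x)\big).$$
Here $w$ is a fixed smooth function times $\ell=\epsilon^{\kappa/c}$. For small $\epsilon$, the function $h$ therefore extends by zero to a smooth function on $\mathbb T^d$. The identity $t=(tw^c)^\theta(tw^{c/p-s})^\kappa$ shows that
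$$tw^c=\epsilon\phi/\tilde q,\qquad tw^{c/p-s}=\phi^{1/p}.$$
The first relation gives $E_Q[h]\le(1+o(1))\epsilon$.

In a local orthonormal normal frame, $h=\epsilon^\theta H(x,y/\ell)$ for a fixed smooth $H$ with bounded support in its second variable. By the chain rule, on the support of $h$,
$$|\nabla^sh|=tw^{-s}\big(|\nabla^sU|(y/w)+O(\ell)\big).$$
The second relation now gives $\|\nabla^sh\|_{L^p}=1+o(1)$. Finally, $\|h\|_\beta=U(0)\epsilon^\theta\|u\|_b^\sigma$. Dividing $h$ by $1+o(1)$, we obtain
$$\liminf_{\epsilon\to0}\epsilon^{-\theta}\omega(\epsilon)\ge U(0)\Big(\frac{\|u\|_b}{\int u\,\tilde q^{\,\theta/\sigma}d\mathrm{vol}}\Big)^\sigma.$$
The right side does not depend on the normalization of $u$. Let $U(0)\to K$ and let $\tilde q\to q$ uniformly. Then take the supremum over $u$ and apply (2). ∎

For $\Gamma_{1,\infty}=\mathrm{Lip}^1$, the constant in (5) is approached by smoothed cones. So $K=((c+1)/v_c)^{1/(c+1)}$, and Theorem 3.1 reduces to (1). For the Sobolev MMD, worst-case regret has effective order $1+2s/c$, and the density $q$ is replaced by $q^{1-c/(2s)}$.

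**Remark 3.2.** If $e^{-\delta}Q\le Q'\le e^\delta Q$, then replacing $g$ by $e^{-\delta}g$ in Theorem 2.1 shows that the divergences from $P$ to $Q$ and to $Q'$ differ by at most $\delta$, for every $L$. When the limit in Theorem 3.1 is finite, the convergence is therefore uniform over any family of positive densities that is compact in $C(X)$. Minimizers over such a family accumulate at minimizers of $D_a(P\|\nu)$. Thus the effective order also determines which model is selected.

## 4 Growth exponents and Rényi codimension

We return to an arbitrary compact metric space, with $\Gamma=\mathrm{Lip}^1$. To define a codimension for general $P$ and $Q$, we use the $\Gamma$-Rényi-Donsker-Varadhan divergence of [2, Section 5], rescaled in the same way as the IC divergence. For $a\in(0,\infty)\setminus\{1\}$ it equals
$$D_a^{L\Gamma,DV}(P\|Q)=\log F_a(L),\qquad F_a(L)=\sup\{\|f\|_{1-1/a}:\ \log f\in L\Gamma,\ E_Q[f]\le1\}.$$

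**Definition 4.1.** For orders greater than $1$, the **Rényi codimension** and the **growth exponent** are
$$c(a)=\limsup_{L\to\infty}\frac{D_a^{L\Gamma,DV}(P\|Q)}{\log L},\qquad\kappa(\alpha)=\limsup_{L\to\infty}\frac{D_\alpha^{L\Gamma,IC}(P\|Q)}{\log L}.$$
For orders less than $1$ they are defined with $\liminf$.

We have $c(a)\in[0,\infty]$. Since $\epsilon\le\omega(\epsilon)\le\epsilon+\operatorname{diam}X$, we also have $\kappa(\alpha)\in[0,1]$. We neither assume nor claim that the limits exist. The results of this section are proved in Section 6.

**Theorem 4.2.** *Let $P,Q$ be probability measures on a compact metric space, and let $\alpha\in(0,\infty]\setminus\{1\}$. For $\gamma\in(0,\infty)$ put*
$$a_\gamma=\frac{\gamma+1}{\gamma+1/\alpha}.$$
*There is a unique $\gamma_*\in[0,\infty]$ such that $c(a_\gamma)>\gamma$ for $\gamma<\gamma_*$ and $c(a_\gamma)<\gamma$ for $\gamma>\gamma_*$. Moreover,*
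$$\kappa(\alpha)=\frac{\gamma_*}{\gamma_*+1},$$
*read as $1$ if $\gamma_*=\infty$. In particular, any solution $\gamma\in(0,\infty)$ of $c(a_\gamma)=\gamma$ equals $\gamma_*$.*

**Remark 4.3.** By Lemma 2.2, $1-\kappa(\infty)$ is the supremum of the exponents $\theta$ for which
$$E_P[h]\le C\,E_Q[h]^\theta\qquad\text{for all $1$-Lipschitz }h:X\to[0,1].$$
Theorem 4.2 therefore identifies the best exponent for transferring a Lipschitz loss from $Q$ to $P$, for every pair. Whenever $0<\kappa(\infty)<1$, this exponent is decided by the codimension near the finite order $1/\kappa(\infty)$.

When $Q$ is a doubling measure, the codimension can be read from partitions.

**Lemma 4.4.** *Suppose $0<Q(B(x,2r))\le C_0Q(B(x,r))$ for all $x$ and $r$. Let $\mathcal A_r$ be a Borel partition whose cells have diameter at most $C_0r$ and each contain a ball of radius $r/C_0$. Then*
$$\log F_a(1/r)=\frac1{a-1}\log\sum_{A\in\mathcal A_r}P(A)^aQ(A)^{1-a}+O(1),$$
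*with an error depending only on $C_0$.*

For example, if $Q$ is Lebesgue measure on $\mathbb T^d$, then $d-c(a)$ is the Rényi dimension of $P$ of order $a$ (the lower one for $a>1$, the upper one for $a<1$).

At $\alpha=1$, an average replaces the fixed-point equation.

**Theorem 4.5.** *Let $X$ be doubling, and suppose that for $P$-almost every $x$ the limit*
$$\gamma(x)=\lim_{r\to0}\frac{\log\big(P(B(x,r))/Q(\bar B(x,5r))\big)}{\log(1/r)}$$
*exists in $[0,\infty]$. Then*
$$\lim_{L\to\infty}\frac{D_1^L}{\log L}=\int\frac{\gamma}{\gamma+1}\,dP.$$

## 5 Analytical examples and counterexamples

**Self-similar measures.** Let $X$ be the attractor of finitely many Euclidean similarities with ratios $r_i\in(0,1)$ and pairwise disjoint images of $X$. Let $P,Q$ be the self-similar measures with distinct positive probability vectors $(p_i)$ and $(q_i)$. We show that for $\alpha\ne1$,
$$D_\alpha^L=\Big(1-\frac{1-1/a}{1-1/\alpha}\Big)\log L+O(1),\qquad\text{where}\quad\sum_ip_i^a\,q_i^{1-a}\,r_i^{1-a/\alpha}=1\tag{6}$$
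and $a$ lies strictly between $1$ and $\alpha$.

The sum in (6) is convex in $a$. It is below $1$ at the left end of this interval and above $1$ near the right end. So the root is unique, and the sum has positive derivative there. Set
$$\xi_i=\log\frac{p_i}{q_ir_i^{1/\alpha}},\qquad w_i=p_ir_i^\beta e^{(a-1)\xi_i}.$$
Then $(w_i)$ is a probability vector, and both $\sum w_i\xi_i$ and $\sum p_i\xi_i$ are positive.

Let $x|n$ be the first $n$ symbols of the address of $x$, and extend $p,q,r,w$ multiplicatively to words. Let $S_n$ be the sum of the $\xi_i$ along $x|n$, and let $\tau(u)=\min\{n:S_n>u\}$. Because the images are disjoint, for $r_{x|n+1}<r\le r_{x|n}$ we have
$$P(B(x,r))\asymp p_{x|n},\qquad Q(\bar B(x,5r))\asymp q_{x|n}.$$
Hence, for large $\lambda$,
$$r_{x|\tau(\log\lambda+C)}\le\rho_\lambda(x)\le r_{x|\tau(\log\lambda-C)}.$$
The time $\tau(u)$ is almost surely finite under both $p$ and $w$, and the overshoot is bounded. Changing measure from $p$ to $w$ gives
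$$E_P\big[r_{x|\tau(u)}^\beta\big]=E_w\big[e^{-(a-1)S_{\tau(u)}}\big]\asymp e^{-(a-1)u}.$$
Thus $N_\lambda\asymp\lambda^{-\zeta}$, where $\zeta=(a-1)/\beta\in(0,\alpha)$. Bounded values of $\lambda$ contribute $O(1)$ to $\mathcal E_\alpha(L)$. The two terms $L\lambda^{-\zeta}$ and $\lambda^{1-\zeta/\alpha}$ balance at $\lambda=L^{1/a}$, and Theorem 2.4 gives (6).

For a numerical instance, take the middle-thirds Cantor set with $p=(5/9,4/9)$ and $q=(1/9,8/9)$. At $\alpha=\infty$ the root is $a=2$, so $D^L_\infty=\frac12\log L+O(1)$. The worst local codimension is $\log5/\log3$, which would have predicted the exponent $0.594\ldots$

**An empirical measure against a density.** Apply (1) to the uniform measure $P_n$ on distinct points $x_1,\dots,x_n\in\mathbb T^d$. Here $c=d$, and as $L\to\infty$,
$$D_\infty^{L\Gamma,IC}(P_n\|Q)=\frac d{d+1}\log\Big(\frac{eL}{n}\sum_{i=1}^n\big(nv_d\,q(x_i)\big)^{-1/d}\Big)+o(1).$$
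One might expect a fit by worst-case regret to maximize $\min_iq(x_i)$. Instead it minimizes $\sum_iq(x_i)^{-1/d}$. For every $\alpha\in[1/2,\infty]$, the effective order is within $1/d$ of $1$, the order of maximum likelihood.

**Two empirical measures.** Give $\mathbb T^d$ the maximum metric, and let $P_n,Q_n$ be the empirical measures of two independent uniform samples of size $n$. Then, uniformly in $L>0$ and $\alpha\in[1,\infty]$,
$$D_\alpha^{L\Gamma,IC}(P_n\|Q_n)=\log(1+Ln^{-1/d})+O_{\mathbb P}(1).$$
By monotonicity in $\alpha$, it suffices to prove the upper bound for $\alpha=\infty$ and the lower bound for $\alpha=1$.

For the upper bound, note that $\mathcal E_\infty(L)\le\max\{1,LN_1\}$ and that no pair with $r\ge1/10$ is $1$-heavy. Let $r_j=2^{-j}/10$, and let $x$ be a point of the first sample. A heavy radius in $(r_j/2,r_j]$ forces $P_n(B(x,r_j))>Q_n(\bar B(x,5r_j/2))$. By Chernoff's bound this has probability at most $Ce^{-nr_j^d/C}$. Summing over $j$ gives $\mathbb EN_1\le Cn^{-1/d}$, and Theorem 2.4 applies.

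For the lower bound, take $h=\operatorname{dist}(\cdot,\operatorname{supp}Q_n)$, so that $D^L_1\ge\log_+(L\|h\|_0)$. The bound $\mathbb P(h(x)<un^{-1/d})\le(2u)^d$ shows that $\log_+(n^{-1/d}/\|h\|_0)$ has bounded expectation.

In dimension one, the divergence thus stays bounded up to $L\asymp n$. The bound $D^L_\alpha\le LW^\Gamma(Q_n,P_n)$ from [2] guarantees this only up to $L\asymp\sqrt n$.

**The error in Theorem 2.4 must grow linearly in $d$.** The torus with the maximum metric is $d$-doubling. Let $Q$ be Lebesgue measure, let $P$ be uniform on a cube of side $1/5$, and take $\alpha=\infty$. No pair is $\lambda$-heavy for $\lambda\ge1$, so $\mathcal E_\infty(L)=1$ for every $L$. On the other hand, $D^L_\infty\to d\log5$.

**The fixed-point equation fails at $\alpha=1$.** Let $Q$ be Lebesgue measure on $\mathbb T^d$ and let $P=\frac12\delta_0+\frac12Q$. Lemma 4.4 gives $c(a)=0$ for $a<1$ and $c(a)=d$ for $a>1$. By Theorems 4.2 and 4.5, the growth exponent is
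$$0\ \ \text{for }\alpha<1,\qquad\frac d{2(d+1)}\ \ \text{for }\alpha=1,\qquad\frac d{d+1}\ \ \text{for }\alpha>1.$$
The relative entropy on partitions of scale $r$ grows like $\frac d2\log(1/r)$. Inserting this codimension into Theorem 4.2 would give the incorrect value $d/(d+2)$.

## 6 Proofs

*Proof of Theorem 4.2.* Rescaling the metric does not change the exponents, so assume $\operatorname{diam}X\le1/2$. Define $\gamma_*$ by $1/(1+\gamma_*)=1-\kappa(\alpha)$. By Lemma 2.2, this number is the lower limit of $\log\omega(\epsilon)/\log\epsilon$ as $\epsilon\to0$ when $\alpha>1$, and the upper limit when $\alpha<1$. We must prove the two sign conditions, after which uniqueness is immediate.

Fix $\gamma\in(0,\infty)$ and write
$$\theta=\frac1{1+\gamma},\qquad b=1-\frac1{a_\gamma}=\theta\beta,\qquad F=F_{a_\gamma}.$$
For an auxiliary $\gamma'$ we write $\theta'=1/(1+\gamma')$. Constants $C$ may depend on $P$, $Q$ and the exponents. We use two conversions between test functions.

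**(A)** If $\log f$ is $L$-Lipschitz, $E_Q[f]\le1$ and $u>0$, set
$$h=L^{-1}\min\{1,\log_+(ef/u)\}.$$
Then $h$ is non-negative and $1$-Lipschitz, and $h=1/L$ on $\{f\ge u\}$. Since $\log_+(ez)\le z$, we have $E_Q[h]\le1/(Lu)$.

**(B)** If $h\ge0$ is $1$-Lipschitz, $t>0$, $u\ge1$ and $E_Q[h]\le t/u$, set
$$f=u^{\min\{1,h/t\}}.$$
Then $f\ge1$, the function $\log f$ is $(t^{-1}\log u)$-Lipschitz, and $f=u$ on $\{h\ge t\}$. By convexity $f\le1+uh/t$, so $E_Q[f]\le2$.

*Step 1: if $\alpha>1$ and $c(a_\gamma)\le\gamma$, then $\gamma_*\le\gamma$.* Fix $\eta>0$, so that $F(L)\le CL^{\gamma+\eta}$ for $L\ge1$. Let $h\ge0$ be $1$-Lipschitz with $E_Q[h]\le\epsilon\le1/e$. Then $h\le1$.

For $t\in[\epsilon,1]$, apply (B) with $u=t/\epsilon$:
$$\frac t\epsilon\,P(h\ge t)^{1/b}\le2F\big(t^{-1}\log(1/\epsilon)\big)\le Ct^{-\gamma}\epsilon^{-2\eta}.$$
Since $(1+\gamma)b=\beta$, this says $P(h\ge t)\le C\epsilon^{b(1-2\eta)}t^{-\beta}$. Integrating in $t$ gives
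$$E_P[h^\beta]\le\epsilon^\beta+C\epsilon^{b(1-2\eta)}\log(1/\epsilon).$$
As $\eta$ is arbitrary, $\omega(\epsilon)\le\epsilon^{\theta-o(1)}$. Hence $\gamma_*\le\gamma$.

*Step 2: if $\alpha>1$ and $\gamma>\gamma_*$, then $c(a_\gamma)<\gamma$.* Choose $\gamma'\in(\gamma_*,\gamma)$, so that $\omega(\epsilon)\le C\epsilon^{\theta'}$ for $\epsilon\le1$. Let $L,u\ge1$ and let $f$ be feasible for $F(L)$. Conversion (A) gives $L^{-1}P(f\ge u)^{1/\beta}\le C(Lu)^{-\theta'}$, that is,
$$P(f\ge u)\le C\,(L^{\gamma'}/u)^{\theta'\beta}.$$
Because $b<\theta'\beta$,
$$E_P[f^b]\le L^{\gamma'b}+\int_{L^{\gamma'}}^\infty bu^{b-1}P(f\ge u)\,du\le CL^{\gamma'b}.$$
Thus $c(a_\gamma)\le\gamma'<\gamma$.

*Step 3: if $\alpha<1$ and $c(a_\gamma)\ge\gamma$, then $\gamma_*\ge\gamma$.* Now $\beta$ and $b$ are negative. Fix $\eta>0$. For each integer $j\ge0$, choose $f_j$ feasible for $F(2^j)$ with $\|f_j\|_b\ge2^{j(\gamma-\eta)}/C$.

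Given $n\ge1$, let $h_j$ be obtained from $f_j$ by (A) with $L=2^j$ and $u=2^{n-j}$. Put
$$h=\max\{2^{-n},h_0,\dots,h_{n-1}\}.$$
This function is $1$-Lipschitz and $E_Q[h]\le(n+1)2^{-n}$. For $j<n$, Markov's inequality gives
$$P(h<2^{-j})\le P(f_j<2^{n-j})\le\big(2^{n-j}/\|f_j\|_b\big)^{|b|}\le C\,2^{n|b|(1+\eta)}\,2^{-j|\beta|}.$$
Hence
$$E_P[h^\beta]\le1+\sum_{j<n}2^{(j+1)|\beta|}P(h<2^{-j})\le Cn\,2^{n|b|(1+\eta)}.$$
It follows that $\omega((n+1)2^{-n})\ge(Cn)^{1/\beta}2^{-n\theta(1+\eta)}$. Since $\omega$ is monotone and $\eta$ is arbitrary, $\omega(\epsilon)\ge\epsilon^{\theta+o(1)}$. Hence $\gamma_*\ge\gamma$.

*Step 4: if $\alpha<1$ and $\gamma<\gamma_*$, then $c(a_\gamma)>\gamma$.* Choose $\gamma'\in(\gamma,\gamma_*)$, so that $\omega(\epsilon)\ge\epsilon^{\theta'}/C$ for $\epsilon\le1$. Let $t\in(0,1/2]$ and $n=\lceil\gamma'\log_2(1/t)\rceil$. For $1\le j\le n$, choose a $1$-Lipschitz $h_j\ge0$ with
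$$E_Q[h_j]\le t2^{-j},\qquad\|h_j\|_\beta\ge(t2^{-j})^{\theta'}/C.$$
Let $f_j$ be obtained from $h_j$ by (B) with $u=2^j$, and put $f=\max_jf_j$. Then $f\ge1$, the function $\log f$ is $(n/t)$-Lipschitz, and $E_Q[f]\le2n$. Markov's inequality gives
$$P(f<2^j)\le P(h_j<t)\le C\,(t^{\gamma'}2^j)^{\theta'|\beta|}.$$
Because $|b|>\theta'|\beta|$,
$$E_P[f^b]\le2^{-n|b|}+\sum_{j=1}^n2^{-(j-1)|b|}P(f<2^j)\le C\,t^{\gamma'\theta'|\beta|}.$$
Therefore $F(n/t)\ge t^{-\gamma'\theta'/\theta}/(Cn)$. For large $L$, the choice $t=(\log L)^2/L$ has $n/t\le L$, and we obtain
$$c(a_\gamma)\ge\frac{\gamma'\theta'}\theta=(1+\gamma)\frac{\gamma'}{1+\gamma'}>\gamma.$$

Steps 1 and 2 give the sign conditions for $\alpha>1$. Steps 3 and 4 give them for $\alpha<1$. ∎

*Proof of Lemma 4.4.* By (2) on a finite set, the main term on the right is the logarithm of the supremum of $\|z\|_{1-1/a}/E_Q[z]$ over positive functions $z$ that are constant on cells.

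If $\log f$ is $(1/r)$-Lipschitz, then $f$ varies by a factor of at most $e^{C_0}$ on each cell. This gives the upper bound.

Conversely, given cell values $z_A>0$, put
$$f=\sum_Az_A\,e^{-\operatorname{dist}(\cdot,A)/r}.$$
Then $f\ge z$ and $\log f$ is $(1/r)$-Lipschitz. The doubling property gives $Q(\operatorname{dist}(\cdot,A)\le kr)\le Ck^CQ(A)$ for $k\ge1$. Summing over $k$ yields $E_Q[f]\le CE_Q[z]$, which gives the lower bound. ∎

*Proof of Theorem 4.5.* For $\alpha=1$, the value of $\lambda$ in (4) is $\lambda(L)=10\cdot2^{-5d-2}L$, independently of $h$. Theorem 2.4, inequality (4) and Lemma 2.2 therefore give
$$\log N_L-3\ \le\ D_1^L-\log L\ \le\ \log N_{\lambda(L)}+1+\log20.$$
It remains to show that $E_P[\log\rho_\lambda]/\log\lambda\to-E_P[1/(1+\gamma)]$ as $\lambda\to\infty$.

A pair $(x,r)$ is heavy exactly when
$$\frac{P(B(x,r))}{r\,Q(\bar B(x,5r))}>\lambda.$$
Suppose $x\in\operatorname{supp}P$ and $\gamma(x)<\infty$. The left side is $r^{-1-\gamma(x)+o(1)}$ as $r\to0$. It is bounded on each interval $[r_0,\infty)$ with $r_0>0$, because $x\in\operatorname{supp}Q$. Hence
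$$\frac{\log\rho_\lambda(x)}{\log\lambda}\to-\frac1{1+\gamma(x)}.$$
If $\gamma(x)=\infty$, the left side exceeds every power of $1/r$ for small $r$. Since $\rho_\lambda\le\max\{1,\operatorname{diam}X\}$ for $\lambda\ge1$, the limit is then $0$.

Finally, applying (3) to the constant function $h=10r$ with $t=1$ gives
$$P(\rho_\lambda<r)\le2^{5d+1}\lambda r.$$
So $\log_+(1/(\lambda\rho_\lambda))$ has exponential tails, uniformly in $\lambda$. Together with the upper bound on $\rho_\lambda$, this makes the family $\log\rho_\lambda/\log\lambda$, $\lambda\ge2$, uniformly integrable. The pointwise limit therefore passes to the integral. ∎
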